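# THE EXACT CONVERGENCE FACTOR AND THE CONVERGENCE BALL OF NEWTON-LIKE METHODS IN HILBERT SPACE AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-like methods are studied in Hilbert space under two hypotheses. The derivative, which need not be symmetric, has relative distance at most $\varepsilon$ from a fixed operator $A$. Each step has relative distance at most $\delta$ from the step of a fixed preconditioner $M$, where $M^{-1}A$ is self-adjoint with spectrum in $[\lambda_0,\lambda_1]\subset(0,\infty)$. When these hypotheses hold globally, an explicit condition on $\delta,\varepsilon,\lambda_1$ is shown to be necessary and sufficient for all such iterations to converge, and the worst-case convergence factor is determined exactly. When they hold in a ball, the same condition gives a convergence ball whose relative radius is independent of $\lambda_0$ and of the dimension. An application is made to the Newton-arithmetic mean method near a positive definite block tridiagonal Jacobian, with inner iteration counts of bounded ratio.

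*2020 Mathematics Subject Classification:* 65H10, 65J15.

*Key words and phrases:* Newton-like methods, Convergence ball, Convergence factor, Variable preconditioning, Arithmetic mean method.

## 1. INTRODUCTION

This paper concerns the equation

$$f(x)=0, \tag{1.1}$$

where $f$ maps an open subset of a real Hilbert space $X$ into a real Banach space $Y$ and has a continuous Fréchet derivative $f'$. A Newton-like method proceeds as follows:

*Choose $x_0$. For $n=0,1,\dots$, choose an invertible operator $B_n$, solve*

$$B_n\Delta_n=-f(x_n), \tag{1.2}$$

*and put $x_{n+1}=x_n+\Delta_n$.*

We write $x^*$ for a solution of (1.1) and $B(x,r)$ for the open ball with center $x$ and radius $r$.

The convergence ball of Newton's method was determined by Traub and Woźniakowski [1] and, under Lipschitz conditions with $L$ average, by Wang [2]. Chen and Sun [3] treated (1.2) in Banach space. They require no continuity of $B_n$ as a function of $x_n$, only the bounds $\|B_n^{-1}f'(x_n)\|\le\upsilon_1$ and $\|B_n^{-1}f'(x_n)-I\|\le\upsilon_2$. For a Lipschitz constant $L$ their radius is

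$$\frac{2(1-\upsilon_2)}{L(\upsilon_1+2-2\upsilon_2)} .$$

For Galligani's Newton-arithmetic mean (Newton-AM) method [4], their radius contains the factor $(1-\upsilon_2)^2$, where $\upsilon_2$ now bounds the inner iteration matrix. The radii for inexact methods in [5, 6] also vanish as $\upsilon_2\to1$. This is the usual situation when $B_n$ comes from a splitting of an ill-conditioned Jacobian.

Sharper results are known when the problem has more structure. Inexact and variable preconditioning of symmetric linear systems is analyzed in [7, 8]. If $f$ is the gradient of a strongly convex function, the effect of relative errors in the step is determined in [9, 10]. For monotone operators that are not gradients, the variable metric theory of [11] restricts the accumulated change of the metric. For a fixed preconditioner and a small nonlinearity, stability independent of the conditioning is a discrete counterpart of linearized stability for fully nonlinear parabolic equations [12, 13].

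Here the derivative may be far from symmetric and, at the same time, the preconditioner may change arbitrarily within a fixed class. The hypotheses are (2.1)–(2.3) below: $f'$ is within $\varepsilon$ of $A$, the steps are within $\delta$ of those of $M$, and $M^{-1}A$ is self-adjoint with spectrum in $[\lambda_0,\lambda_1]$. If all the operators were complex numbers, the error would be multiplied at each step by $1-\lambda ab$, with modulus at most

$$q=\max\{|1-\lambda ab| :\ \lambda_0\le\lambda\le\lambda_1,\ a,b\in\mathbb C,\ |a-1|\le\delta,\ |b-1|\le\varepsilon\}. \tag{1.3}$$

We prove that this scalar calculation gives the exact answer in every dimension. If the hypotheses hold on all of $X$, then all such iterations converge if and only if $q<1$, and $q$ is then the worst-case convergence factor (Theorems 3.1 and 3.3). The condition $q<1$ is explicit and does not involve $\lambda_0$. As $\lambda_1\to0$ it becomes $\delta^2+\varepsilon^2<1$.

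If the hypotheses hold in $B(x^*,r)$ and $q<1$, the method converges in $B(x^*,r/C)$, where $C$ depends only on $\delta,\varepsilon,\lambda_1$ (Theorem 3.2). In this setting, therefore, the size of the ball is governed by the spread of the $B_n$, and it does not shrink when they are uniformly poor approximations of $f'$. Section 5 applies this to the Newton-AM method.

The error need not decrease from one step to the next, so the proofs estimate the whole trajectory. They use frequency-domain inequalities in the manner of Zames and Falb [14]; see [15] for their use in optimization and [16] for operators that are not gradients. Lemma 2.2 is a case of Doyle's theorem [17] on diagonal scaling with two blocks. Half-order time derivatives were used for parabolic equations by Kaplan [18], and the passage from square sums to pointwise bounds follows ideas of Meyers [19] and Campanato [20]. The point that appears to be new is that one scaling, $|z-1|^{1/2}$, is optimal for all eigenvalues at once and is compatible with every Lipschitz nonlinearity on every circle $|z|=\rho\le1$.

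## 2. PRELIMINARIES

Let $A,M:X\to Y$ be bounded invertible operators such that

$$K=M^{-1}A\ \text{ is self-adjoint with spectrum in }[\lambda_0,\lambda_1],\qquad 0<\lambda_0\le\lambda_1. \tag{2.1}$$

Put $R=K^{1/2}$ and $\|u\|_M=\|R^{-1}u\|$. In the *matrix case*, $A$ and $M$ are symmetric positive definite and $X=\mathbb R^d$ carries the energy norm $\|u\|=(u^TAu)^{1/2}$. Then (2.1) means $\lambda_0M\le A\le\lambda_1M$, and $\|u\|_M=(u^TMu)^{1/2}$.

Let $0\le\delta,\varepsilon<1$ and $0<r\le\infty$. The condition on $f$ is

$$f(x^*)=0,\qquad \|A^{-1}f'(x)-I\|\le\varepsilon,\quad \forall x\in B(x^*,r). \tag{2.2}$$

The condition on the steps, whenever $x_n\in B(x^*,r)$, is

$$\|\Delta_n+M^{-1}f(x_n)\|_M\le\delta\,\|M^{-1}f(x_n)\|_M . \tag{2.3}$$

The steps (1.2) satisfy (2.3) if $\|B_n^{-1}M-I\|_M\le\delta$. Condition (2.3) also admits inexact solves and rules that depend on the whole history. If $A=f'(x^*)$, then (2.2) follows, with $\varepsilon=\int_0^rL(u)\,du$, from the center Lipschitz condition with $L$ average:

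$$\|f'(x^*)^{-1}f'(x)-I\|\le\int_0^{\|x-x^*\|}L(u)\,du,\quad \forall x\in B(x^*,r). \tag{2.4}$$

All these conditions are unchanged when $f,A,M,B_n$ are multiplied on the left by the same invertible operator.

Define the continuous function

$$\theta(\delta,\varepsilon)=\begin{cases}\dfrac{2}{(1+\delta)(1+\varepsilon)}, & \delta+\varepsilon\le1,\\[2ex] \dfrac{1-\delta^2-\varepsilon^2}{(1-\delta^2)(1-\varepsilon^2)}, & \delta+\varepsilon\ge1.\end{cases} \tag{2.5}$$

**Lemma 2.1.** *Let $\lambda>0$. Then $|1-\lambda ab|<1$ for all complex $a,b$ with $|a-1|\le\delta$, $|b-1|\le\varepsilon$ if and only if $\lambda<\theta(\delta,\varepsilon)$. In particular, $q<1$ if and only if $\lambda_1<\theta(\delta,\varepsilon)$.*

*Proof.* The inequality is equivalent to $\lambda<2\operatorname{Re}(1/(ab))$. Inversion maps the disc $|a-1|\le\delta$ onto the same disc multiplied by $(1-\delta^2)^{-1}$. Hence

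$$\min 2\operatorname{Re}\frac1{ab}=\frac{\min 2\operatorname{Re}(ab)}{(1-\delta^2)(1-\varepsilon^2)}.$$

Minimizing $2\operatorname{Re}(ab)$ over $a$ gives $2\operatorname{Re}b-2\delta|b|$. This is concave in $b$, so we may take $|b-1|=\varepsilon$. It then equals $s^2-2\delta s+1-\varepsilon^2$, where $s=|b|\in[1-\varepsilon,1+\varepsilon]$. The minimum is at $s=\max\{\delta,1-\varepsilon\}$, which gives (2.5). ∎

Throughout, $\zeta=z-1$. For $\lambda>0$, $\zeta\ne0$ and $\zeta+\lambda\ne0$, let

$$G(z,\lambda)=\frac1{\zeta+\lambda}\begin{pmatrix}-\delta\lambda & \sqrt{\delta\varepsilon\lambda}\;\zeta|\zeta|^{-1/2}\\ -\sqrt{\delta\varepsilon\lambda}\;|\zeta|^{1/2} & -\varepsilon\lambda\end{pmatrix}. \tag{2.6}$$

**Lemma 2.2.** *If the spectral norm $\nu=\|G(z,\lambda)\|$ is positive, then $z=1-\lambda ab$ for some complex $a,b$ with $|a-1|=\delta/\nu$ and $|b-1|=\varepsilon/\nu$.*

*Proof.* The off-diagonal entries of $G$ have equal modulus. Hence $S=V^{-1}GV$ satisfies $S^T=S$ for some diagonal unitary $V$. By the Takagi factorization of a complex symmetric matrix, there is $v\ne0$ with $Sv=\nu\bar v$. Choose a diagonal unitary $U$ with $U\bar v=v$. Then $\nu$ is an eigenvalue of $US$, and therefore of $UG=V(US)V^{-1}$.

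Write $U/\nu=\operatorname{diag}(\alpha,\beta)$. Since $\det G=\delta\varepsilon\lambda/(\zeta+\lambda)$,

$$0=(\zeta+\lambda)\det(I-UG/\nu)=\zeta+\lambda(1+\delta\alpha)(1+\varepsilon\beta).$$

Take $a=1+\delta\alpha$ and $b=1+\varepsilon\beta$. ∎

**Lemma 2.3.** *For $0<\rho\le1$ there are summable numbers $c_h=c_h(\rho)\ge0$, $h\ge1$, such that*

$$\sum_{h\ge1}c_h|z^h-1|^2=|z-1|,\qquad |z|=\rho. \tag{2.7}$$

*For $\rho=1$ they are $c_h=4/(\pi(4h^2-1))$, so that $1/(\pi h^2)\le c_h\le1/h^2$.*

*Proof.* Write $(1-z)^{1/2}=\sum_{k\ge0}b_kz^k$. Then $b_0=1$, the other $b_k$ are negative with decreasing modulus, and $\sum_{k\ge0}b_k=0$. The last property gives

$$|1-z|=\Big|\sum_k b_kz^k\Big|^2=-\sum_{k<l}b_kb_l|z^k-z^l|^2 .$$

Thus (2.7) holds with

$$c_h=|b_h|-\sum_{k\ge1}|b_k|\,|b_{k+h}|\rho^{2k}.$$

This lies in $[0,|b_h|]$, because $|b_{k+h}|\le|b_h|$ and $\sum_{k\ge1}|b_k|=1$. For $\rho=1$, compare (2.7) with the Fourier series

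$$2\Big|\sin\frac\varphi2\Big|=\frac8\pi\sum_{h\ge1}\frac{1-\cos h\varphi}{4h^2-1}. \qquad ∎$$

For a sequence $(y_t)_{t\in\mathbb Z}$ put $\hat y(z)=\sum_ty_tz^{-t}$. Let $\langle t\rangle=1+|t|$. We shall use the elementary bound

$$\sum_{s\in\mathbb Z}\langle s\rangle^{-\alpha}\langle t-s\rangle^{-\beta}\le C_{\alpha,\beta}\langle t\rangle^{1-\alpha-\beta},\qquad \alpha,\beta<1<\alpha+\beta. \tag{2.8}$$

We also use the Stein–Weiss interpolation theorem [21]. If an operator has norm at most $C_i$ on the weighted space $\ell^2(\omega^{(i)})$ for finitely many $i$, and if $\eta_i\ge0$, $\sum\eta_i=1$, then it has norm at most $\prod C_i^{\eta_i}$ on $\ell^2(\prod(\omega^{(i)})^{\eta_i})$. Its proof by the three lines theorem applies to sequences with values in a Hilbert space.

**Lemma 2.4.** *Let $Z$ be a complex Hilbert space. Let $m(z)$, for $|z|=1$ and $z\ne1$, be operators on $Z$ with*

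$$\|m(z)\|\le\gamma<1,\qquad \|m(z)-m(z')\|\le C_0\Big(\frac{|z-z'|}{|z-1|}\Big)^{1/2}. \tag{2.9}$$

*Define $T$ on $\ell^2(\mathbb Z;Z)$ by $\widehat{Ty}=m\hat y$. There are $\sigma\in(0,1/6)$ and $\gamma'<1$, depending only on $\gamma$ and $C_0$, such that for every integer $N$ and every $y\in\ell^2(\mathbb Z;Z)$,*

$$\sum_t\omega_t\|(Ty)_t\|^2\le\gamma'^2\sum_t\omega_t\|y_t\|^2,\qquad \omega_t=\langle t\rangle^{\sigma}\langle t-N\rangle^{-2\sigma}.$$

*Proof.* Integrals are taken over the unit circle. By Parseval's identity, $\sum\langle t\rangle^{1/2}\|y_t\|^2$ is equivalent to

$$\int\|\hat y(z)\|^2|dz|+\iint\frac{\|\hat y(z)-\hat y(z')\|^2}{|z-z'|^{3/2}}\,|dz|\,|dz'| .$$

Write

$$m(z)\hat y(z)-m(z')\hat y(z')=(m(z)-m(z'))\hat y(z)+m(z')(\hat y(z)-\hat y(z')).$$

By (2.9),

$$\int\frac{\|m(z)-m(z')\|^2}{|z-z'|^{3/2}}\,|dz'|\le C|z-1|^{-1/2}.$$

The Fourier coefficients of $|z-1|^{-1/2}$ are $O(\langle t\rangle^{-1/2})$. Schur's test and (2.8) therefore give, for finitely supported $y$, the Hardy inequality

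$$\int\frac{\|\hat y(z)\|^2}{|z-1|^{1/2}}|dz|\le C\sum_{s,t}\frac{\|y_s\|\,\|y_t\|}{\langle t-s\rangle^{1/2}}\le C\sum_t\|y_t\|^2\sum_s\frac{\langle t\rangle^{3/4}\langle s\rangle^{-3/4}}{\langle t-s\rangle^{1/2}}\le C\sum_t\langle t\rangle^{1/2}\|y_t\|^2 .$$

Hence $T$ has norm at most $C_1=C_1(C_0)$ for the weight $\langle t\rangle^{1/2}$.

The same holds for $T^*$, since $m^*$ also satisfies (2.9). By duality and translation invariance, $T$ has norm at most $C_1$ for the weight $\langle t-N\rangle^{-1/2}$. For the weight $1$ its norm is at most $\gamma$.

Interpolation with exponents $2\sigma$, $4\sigma$, $1-6\sigma$ gives the bound $\gamma'=C_1^{6\sigma}\gamma^{1-6\sigma}$ for the weight $\omega$. This is less than $1$ for small $\sigma$. Since $\omega$ is bounded, the estimate extends from finitely supported sequences to $\ell^2$. ∎

## 3. CONVERGENCE FACTOR AND CONVERGENCE BALL OF NEWTON-LIKE METHODS

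**Theorem 3.1.** *Suppose that (2.1)–(2.3) hold with $r=\infty$, and that*

$$\lambda_1<\theta(\delta,\varepsilon). \tag{3.1}$$

*Then $q<1$, and the method converges for every $x_0\in X$. For each $\rho\in(q,1)$,*

$$\|x_n-x^*\|\le C_\rho\,\rho^n\|x_0-x^*\|,\qquad n=0,1,\dots, \tag{3.2}$$

*where $C_\rho$ depends only on $\rho,\delta,\varepsilon,\lambda_0,\lambda_1$. In particular, $\limsup\|x_n-x^*\|^{1/n}\le q$.*

*Proof.* Lemma 2.1 gives $q<1$. Increasing $\delta$ and $\varepsilon$ slightly, while keeping $q<\rho$, we may assume that both are positive.

*Step 1: normalization.* Put $e_t=x_t-x^*$ and $g(e)=A^{-1}f(x^*+e)-e$. Then $g(0)=0$, and $g$ has Lipschitz constant $\varepsilon$. Define

$$w_t=g(e_t),\qquad p_t=R(e_t+w_t),\qquad u_t=-R^{-1}\Delta_t-p_t .$$

Since $M^{-1}f(x_t)=Rp_t$, condition (2.3) becomes

$$e_{t+1}=e_t-R(p_t+u_t),\qquad \|u_t\|\le\delta\|p_t\| . \tag{3.3}$$

From now on $g:X\to X$ is any map with $g(0)=0$ and Lipschitz constant $\varepsilon$. We call a solution of (3.3) *admissible*. Note that

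$$\|p_t\|\ge\sqrt{\lambda_0}\,(1-\varepsilon)\|e_t\| . \tag{3.4}$$

Every finite initial segment of an admissible sequence can be continued with $u_t=0$. To prove estimates with uniform constants, we may therefore assume that $u_t=0$ for all large $t$.

For such $t$, the vectors $\xi_t=R^{-1}e_t$ satisfy $\xi_{t+1}=(I-K)\xi_t-Rg(R\xi_t)$. Let $Q=|I-K|+\varepsilon K$. For every $v\in X$, the Cauchy–Schwarz inequality gives

$$|(\xi_{t+1},v)|\le|((I-K)\xi_t,v)|+\varepsilon\|R\xi_t\|\,\|Rv\|\le\|Q^{1/2}\xi_t\|\,\|Q^{1/2}v\| .$$

Since $|1-\lambda|+\varepsilon\lambda\le q$ on $[\lambda_0,\lambda_1]$, we have $\|Q\|\le q$. Thus $e_t,w_t,p_t,u_t$ are all $O(q^t)$. The implied constant is not yet controlled, but the sums below are finite.

*Step 2: an identity for the whole trajectory.* In this step $q<\rho\le1$. Complexify $X$, and extend the four sequences by zero to $t<0$. The relation $w_t=g(e_t)$ remains true.

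Let $e_t^\circ=(I-K)^te_0$ for $t\ge0$, let $e_t^\circ=0$ for $t<0$, and put $p_t^\circ=Re_t^\circ$. On $|z|=\rho$, equation (3.3) gives $(\zeta+K)\hat e=ze_0-K\hat w-R\hat u$. Hence

$$\hat e-\hat e^\circ=-(\zeta+K)^{-1}(R\hat u+K\hat w),\qquad \hat p-\hat p^\circ=(\zeta+K)^{-1}(-K\hat u+\zeta R\hat w). \tag{3.5}$$

With $c_h=c_h(\rho)$ from Lemma 2.3, define for any sequence $y$

$$(Dy)_t=\big(\sqrt{c_h}\,(y_{t+h}-y_t)\big)_{h\ge1}\in\ell^2(\mathbb N;X).$$

In $Z=X\oplus\ell^2(\mathbb N;X)$ consider

$$U_t=\big(\sqrt\delta\,p_t,\ \sqrt\varepsilon\,(De)_t\big),\qquad V_t=\big(u_t/\sqrt\delta,\ (Dw)_t/\sqrt\varepsilon\big).$$

Define $U^\circ$ in the same way as $U$, using $p^\circ$ and $e^\circ$. By (3.3) and the Lipschitz property of $g$,

$$\|V_t\|\le\|U_t\|,\qquad \forall t\in\mathbb Z. \tag{3.6}$$

Put $d(z)=(\sqrt{c_h}(z^h-1))_{h\ge1}$. Then $\widehat{Dy}=d(z)\otimes\hat y$, and $\|d(z)\|^2=|\zeta|$ by (2.7). For $z\neq1$ the map

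$$J_z:X\oplus X\to Z,\qquad J_z(v_1,v_2)=\big(v_1,\ |\zeta|^{-1/2}d(z)\otimes v_2\big),$$

is therefore an isometry, and

$$\hat U=J_z\big(\sqrt\delta\,\hat p,\ \sqrt\varepsilon\,|\zeta|^{1/2}\hat e\big),\qquad J_z^*\hat V=\big(\hat u/\sqrt\delta,\ |\zeta|^{1/2}\hat w/\sqrt\varepsilon\big).$$

Comparing (3.5) with (2.6), we obtain

$$\hat U=\hat U^\circ+m(z)\hat V,\qquad m(z)=J_z\,G(z,K)\,J_z^* . \tag{3.7}$$

By the spectral theorem, $\|m(z)\|\le\max_{\lambda_0\le\lambda\le\lambda_1}\|G(z,\lambda)\|$.

*Step 3: the estimate.* Let $q<\rho<1$, $|z|=\rho$ and $\lambda\in[\lambda_0,\lambda_1]$. If $\|G(z,\lambda)\|\ge1$, Lemma 2.2 would give $|z|\le q$. By compactness, the maximum $\gamma$ of $\|G(z,\lambda)\|$ is thus less than $1$.

Write $\|y\|_\rho^2=\sum_t\rho^{-2t}\|y_t\|^2$. Parseval's identity, (3.6) and (3.7) give

$$\|U\|_\rho\le\|U^\circ\|_\rho+\gamma\|U\|_\rho .$$

Since $\|(\zeta+K)^{-1}\|\le(\rho-q)^{-1}$, we have $\|U^\circ\|_\rho\le C\|e_0\|$. Therefore $\sqrt\delta\,\rho^{-t}\|p_t\|\le C\|e_0\|/(1-\gamma)$, and (3.4) yields (3.2). ∎

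The constant in (3.2) depends on $\lambda_0$. To obtain a convergence ball independent of $\lambda_0$, we need a uniform bound on how far the iterates can move away from $x^*$.

**Theorem 3.2.** *Let (3.1) hold. There are $C\ge1$ and $c>0$, depending only on $\delta,\varepsilon,\lambda_1$, with the following property. If (2.1)–(2.3) hold and $x_0\in B(x^*,r/C)$, then all iterates lie in $B(x^*,r)$ and*

$$\|x_n-x^*\|\le Ce^{-c\lambda_0n}\|x_0-x^*\|,\qquad n=0,1,\dots. \tag{3.8}$$

*The estimate (3.2) holds as well.*

*Proof.* We may again assume $\delta,\varepsilon>0$. We first treat admissible sequences, using the preceding notation with $\rho=1$. All constants depend only on $\delta,\varepsilon,\lambda_1$.

*Step 1: $m$ satisfies (2.9).* Choose $\gamma<1$ such that $\delta/\gamma<1$, $\varepsilon/\gamma<1$ and $\lambda_1<\theta(\delta/\gamma,\varepsilon/\gamma)$. Let $|z|=1$, $z\ne1$ and $0<\lambda\le\lambda_1$. If $\|G(z,\lambda)\|\ge\gamma$, Lemmas 2.2 and 2.1 would give $|z|<1$. Hence $\|m(z)\|\le\gamma$.

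Since $\lambda_1<2$, there is $c>0$ with

$$|1-\lambda|\le1-c\lambda,\qquad 0<\lambda\le\lambda_1. \tag{3.9}$$

Thus $|\zeta+\lambda|\ge c\lambda$, and so $|\zeta|\le|\zeta+\lambda|+\lambda\le C|\zeta+\lambda|$. With $z=e^{i\varphi}$, the logarithmic derivative in $\varphi$ of each entry of $G$ is therefore bounded by $C/|\zeta|$. The entries are bounded by $1$, so

$$\|G(z,\lambda)-G(z',\lambda)\|\le C\min\{1,|z-z'|/|z-1|\}.$$

Also $\|d(z)-d(z')\|^2=|z-z'|$, by (2.7) applied to $z/z'$. Hence

$$\|J_z-J_{z'}\|\le\frac{2\|d(z)-d(z')\|}{\|d(z)\|}=2\Big(\frac{|z-z'|}{|z-1|}\Big)^{1/2}.$$

This proves (2.9). Let $\sigma$ and $\gamma'$ be given by Lemma 2.4.

*Step 2: a weighted estimate.* For $t\ge0$, (3.9) and the spectral theorem give

$$\|p_t^\circ\|^2\le C\langle t\rangle^{-1}\|e_0\|^2,\qquad \|e^\circ_{t+h}-e^\circ_t\|\le C\min\{1,h/\langle t\rangle\}\|e_0\| .$$

For $t<0$, the difference $e^\circ_{t+h}-e^\circ_t$ vanishes unless $h\ge|t|$, and its norm is at most $\|e_0\|$. Since $c_h\le h^{-2}$, it follows that

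$$\|U_t^\circ\|^2\le C\langle t\rangle^{-1}\|e_0\|^2,\qquad \forall t\in\mathbb Z.$$

Fix $N\ge1$. By (2.8), $\sum_t\omega_t\|U_t^\circ\|^2\le CN^{-\sigma}\|e_0\|^2$. Apply Lemma 2.4 to (3.7), use (3.6), and absorb the term with the factor $\gamma'$. This gives

$$\sum_t\langle t\rangle^{\sigma}\langle t-N\rangle^{-2\sigma}\|U_t\|^2\le CN^{-\sigma}\|e_0\|^2 .$$

In particular, for every $\ell\ge1$,

$$\sum_{N\le t<N+\ell}\|U_t\|^2\le C\Big(\frac\ell N\Big)^{2\sigma}\|e_0\|^2,\qquad \sum_{-2N\le t<-N}\|U_t\|^2\le C\|e_0\|^2 . \tag{3.10}$$

*Step 3: a pointwise bound.* Let $\bar e_I$ denote the mean of $e_t$ over a finite set $I$ of integers. Suppose that $0<t'-t\le h_0$ for all $t\in I$, $t'\in I'$. Since $c_h\ge1/(\pi h^2)$,

$$\|\bar e_{I'}-\bar e_I\|^2\le\frac1{|I||I'|}\sum_{t\in I}\sum_{t'\in I'}\|e_{t'}-e_t\|^2\le\frac{\pi h_0^2}{|I||I'|}\sum_{t\in I}\|(De)_t\|^2 . \tag{3.11}$$

Let $a_\ell$ be the mean over $[N,N+\ell)$. Apply (3.11) to the two halves of $[N,N+2\ell)$. By (3.10),

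$$\|a_{2\ell}-a_\ell\|\le C(\ell/N)^\sigma\|e_0\| .$$

Let $\ell_*$ be the power of $2$ in $[N,2N)$. Since $a_1=e_N$, summing over $\ell=1,2,4,\dots,\ell_*/2$ gives $\|a_{\ell_*}-e_N\|\le C\|e_0\|$.

Next take $I=[-2N,-N)$, where $e_t=0$, together with $I'=[N,N+\ell_*)$ and $h_0=5N$. Then (3.10) and (3.11) give $\|a_{\ell_*}\|\le C\|e_0\|$. Hence

$$\|e_N\|\le C\|e_0\|,\qquad \forall N. \tag{3.12}$$

*Step 4: decay.* By (3.4), and (3.10) with $\ell=N$, some $t\in[N,2N)$ satisfies $\|e_t\|^2\le C\|e_0\|^2/(\lambda_0N)$. A shifted admissible sequence is admissible, so (3.12) gives

$$\|e_{2N}\|^2\le C'\|e_0\|^2/(\lambda_0N).$$

With $N=\lceil4C'/\lambda_0\rceil$, the error is halved every $2N$ steps. Together with (3.12), this proves (3.8) for all admissible sequences.

*Step 5: localization.* Let $C$ be the constant in (3.8), and let $r'=C\|x_0-x^*\|<r$. Let $\Pi$ be the nearest-point projection onto the closed ball of radius $r'$ about $0$. The map $g\circ\Pi$ is defined on all of $X$, vanishes at $0$, and has Lipschitz constant $\varepsilon$.

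If $\|e_t\|\le r'$ for $t\le n$, then $e_0,\dots,e_{n+1}$ begin an admissible sequence for $g\circ\Pi$. Hence $\|e_{n+1}\|\le r'$. By induction, the whole sequence stays in this ball and is admissible for $g\circ\Pi$. Thus (3.8) and (3.2) hold. ∎

**Theorem 3.3.** *Let $X=Y=\mathbb R^2$, $A=I$ and $x^*=0$.*

(i) *For all $\delta,\varepsilon\in[0,1)$ and $0<\lambda_0\le\lambda_1$ there are a matrix $M$, a linear map $f$ and symmetric positive definite matrices $B_n$ such that (2.1)–(2.3) hold with $r=\infty$ and the iterates (1.2) satisfy $\|x_n\|=q^n\|x_0\|$. Thus the factor $q$ cannot be lowered, and (3.1) is necessary.*

(ii) *Let $\lambda_1(1+\delta)<2$, let $L>0$ be constant, and put*

$$\varepsilon_*=\sup\{\varepsilon\in[0,1):\lambda_1<\theta(\delta,\varepsilon)\}.$$

*There is an example satisfying (2.1), (2.3) and, on all of $\mathbb R^2$, (2.4), in which the iterates starting at distance $2\varepsilon_*/L$ from $x^*$ remain at that distance.*

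*Proof.* Identify $\mathbb R^2$ with $\mathbb C$.

(i) Take $\lambda,a,b$ attaining the maximum in (1.3). Let $M=\lambda^{-1}I$ and $f(x)=bx$. If $f(x_n)=0$, put $B_n=M$. Otherwise use a reflection, as in the description of variable preconditioners in [8]:

$$B_n^{-1}v=\lambda\Big(v+(a-1)\frac{f(x_n)}{\overline{f(x_n)}}\,\bar v\Big).$$

This real-linear map is symmetric, with eigenvalues $\lambda(1\pm|a-1|)$. It sends $f(x_n)$ to $\lambda af(x_n)$. Hence (2.3) holds and $x_{n+1}=(1-\lambda ab)x_n$.

(ii) By Lemma 2.1 and continuity, there are $a,b$ with $|a-1|\le\delta$, $|b-1|\le\varepsilon_*$ and $|1-\lambda_1ab|=1$. Put $r_*=2\varepsilon_*/L$ and

$$f(x)=x+(b-1)|x|x/r_* .$$

Then $f'(0)=I$, $\|f'(x)-I\|\le L|x|$, and $f(x)=bx$ on the circle $|x|=r_*$. With $\lambda=\lambda_1$ and $M,B_n$ as in (i), this circle is invariant. ∎

**Remark.** Condition (3.1) and the factor $q$ are exact. The radius in Theorem 3.2 is determined only up to the constant $C$, which we have not computed. Unlike the theorems of [3], these results require a Hilbert space and the self-adjointness in (2.1).

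For $M=A$ and $\lambda_1=1$, formula (2.5) gives $\varepsilon_*=(1-\delta)/(1+\delta)$. A loss like the factor $1-\upsilon_2$ in [3] is therefore unavoidable if $B_n$ may range over all operators with $\|B_n^{-1}f'(x^*)-I\|\le\delta$. Theorem 3.2 shows that a small $\lambda_0$ causes no such loss.

## 4. COROLLARIES OF THE MAIN RESULTS

Theorem 3.2, applied with $\varepsilon=\int_0^rL(u)\,du$, and Theorem 3.3(ii) give the following.

**Corollary 4.1.** *Let $A=f'(x^*)$, and let (2.1), (2.3) and (2.4) hold. Suppose that $\lambda_1(1+\delta)<2$ and*

$$\varepsilon:=\int_0^rL(u)\,du<\varepsilon_* .$$

*Then the method converges for all $x_0\in B(x^*,r/C)$, where $C=C(\delta,\varepsilon,\lambda_1)$. For constant $L$, with (2.4) valid on $X$, the largest convergence radius common to all such problems lies between $c(\delta,\lambda_1)/L$ and $2\varepsilon_*/L$, for every $\lambda_0$.*

In the rest of the paper we are in the matrix case, and $\|v\|_B=(v^TBv)^{1/2}$ for a symmetric positive definite matrix $B$.

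**Corollary 4.2.** *Let (2.2) hold with $r=\infty$. Let $\bar B$ and $B_n$ be symmetric positive definite with $\kappa^{-1}\bar B\le B_n\le\bar B$. If*

$$\varepsilon<\frac{2\sqrt\kappa}{1+\kappa}, \tag{4.1}$$

*then the damped method $x_{n+1}=x_n-\tau B_n^{-1}f(x_n)$ converges for every $x_0$ and all sufficiently small $\tau>0$, however the $B_n$ vary. If (4.1) fails, then for every $\tau>0$ there is an example of this kind that does not converge.*

*Proof.* Take $M^{-1}=\frac12\tau(1+\kappa)\bar B^{-1}$ and $\delta=(\kappa-1)/(\kappa+1)$. Then (2.3) holds, and $\lambda_1$ is proportional to $\tau$. By (2.5), $\theta(\delta,\varepsilon)>0$ if and only if $\delta^2+\varepsilon^2<1$, which is (4.1). Apply Theorems 3.1 and 3.3(i). ∎

**Corollary 4.3.** *For $\kappa\ge1$ and $0<\lambda<2$ there are $\varepsilon_0,c>0$ and $C\ge1$, depending only on $\kappa$ and $\lambda$, with the following property. Let $\mu>0$, and let $B_n$ be symmetric positive definite with*

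$$B_n\le\kappa B_k,\qquad \mu B_n\le A\le\lambda B_n,\qquad \forall k,n .$$

*Suppose that (2.2) holds with $\varepsilon=\varepsilon_0$ and that, whenever $x_n\in B(x^*,r)$,*

$$\|\Delta_n+B_n^{-1}f(x_n)\|_{B_n}\le\varepsilon_0\|B_n^{-1}f(x_n)\|_{B_n}. \tag{4.2}$$

*Then, for all $x_0\in B(x^*,r/C)$, the iterates stay in $B(x^*,r)$ and $\|x_n-x^*\|\le Ce^{-c\mu n}\|x_0-x^*\|$.*

*Proof.* Put $s=(2-\lambda)/4$ and $\lambda'=\lambda/(1-s)$, so that $\lambda'<2$. Let

$$M_0=(1-s)\lambda^{-1}A+s\kappa^{-1}B_0 .$$

With $\kappa'=\kappa^2/s$ we have $B_n/\kappa'\le M_0\le B_n$ and $A\le\lambda'M_0$. Let $\delta_0=(\kappa'-1)/(\kappa'+1)$ and $M=(1+\delta_0)M_0$. Then

$$(1-\delta_0)M^{-1}\le B_n^{-1}\le(1+\delta_0)M^{-1}.$$

Thus (2.1) holds with $\lambda_0=\mu/2$ and $\lambda_1=\lambda'/(1+\delta_0)<\theta(\delta_0,0)$.

Since $M\le2B_n$, condition (4.2) implies (2.3) with $\delta=\delta_0+2\varepsilon_0$. By continuity of $\theta$, (3.1) holds for small $\varepsilon_0$. Apply Theorem 3.2. ∎

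**Example.** Let $f(x)=0$ be a conforming finite element discretization of $-\operatorname{div}a(\nabla u)=\phi$ with homogeneous Dirichlet conditions. Suppose that $a$ is continuously differentiable and $\|a'(\xi)-I\|_2\le\varepsilon<1$ for all $\xi$. The matrix $a'(\xi)$ need not be symmetric, so there need be no energy functional. With $A$ the stiffness matrix of the Laplacian, (2.2) holds with $r=\infty$ and the same $\varepsilon$ on every mesh.

Corollary 4.2 therefore covers Jacobi iterations whose relaxation factors change arbitrarily from unknown to unknown and from step to step, within a ratio $\kappa$. Condition (4.1) does not depend on the mesh.

## 5. APPLICATION TO THE CONVERGENCE BALL OF THE NEWTON-AM METHOD

Given two splittings $f'(x)=M_1(x)-N_1(x)=M_2(x)-N_2(x)$, the Newton-AM method [4] performs $j_n$ averaged inner sweeps at step $n$. As in [3, (5.3)–(5.6)], its step is

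$$\Delta_n=-\Phi_{j_n}\big(M(x_n),f'(x_n)\big)f(x_n),$$

where

$$M(x)^{-1}=\tfrac12\big(M_1(x)^{-1}+M_2(x)^{-1}\big),\qquad \Phi_j(M,A)=\sum_{i=0}^{j-1}(I-M^{-1}A)^iM^{-1}.$$

We use the splittings of Ruggiero and Galligani [22]. Divide the unknowns into blocks $1,\dots,k$, and let $S_i=\{i,i+1\}\cap\{1,\dots,k\}$ for $0\le i\le k$. The sets $S_i$ with $i$ odd form one partition of the blocks, and those with $i$ even form another. For $\nu=1,2$, let $M_\nu(x)$ be the block diagonal part of $f'(x)$ for the $\nu$-th partition, plus $\varrho I$ with a fixed $\varrho\ge0$. Both splittings are recomputed at every outer step.

Let $A$ be symmetric positive definite and block tridiagonal. Let $M_1,M_2,M$ be formed from $A$ in the same way. We write $\|\cdot\|_2$ for the spectral norm.

**Lemma 5.1.** *We have $A\le\frac32M$. If $\|A^{-1}f'(x)-I\|\le\varepsilon\le\frac1{12}$, then $M_1(x)$, $M_2(x)$ and $M(x)$ are defined and invertible, and*

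$$\|M^{-1/2}(M(x)-M)M^{-1/2}\|_2\le3\varepsilon .$$

*Proof.* Let $\Pi_i$ be the $A$-orthogonal projection onto the vectors supported in $S_i$. For $\varrho=0$, $M_\nu^{-1}A$ is the sum of the $\Pi_i$ belonging to the $\nu$-th partition. Since $A$ is block tridiagonal, $\Pi_i\Pi_{i'}=0$ when $|i-i'|\ge3$.

Grouping all indices modulo $3$ gives $\sum_i\Pi_i\le3I$, so $A\le\frac32M$. Grouping the indices of one partition modulo $4$ gives $A\le2M_\nu$. A positive $\varrho$ only increases $M_\nu$ and $M$.

It follows that $\|M_\nu^{-1/2}(f'(x)-A)M_\nu^{-1/2}\|_2\le2\varepsilon$. The block diagonal part of this matrix is $M_\nu^{-1/2}(M_\nu(x)-M_\nu)M_\nu^{-1/2}$, which therefore also has norm at most $2\varepsilon$. Hence $M_\nu(x)$ is invertible and, with $\eta=2\varepsilon/(1-2\varepsilon)$,

$$|u^T(M_\nu(x)^{-1}-M_\nu^{-1})v|\le\eta\|u\|_{M_\nu^{-1}}\|v\|_{M_\nu^{-1}} .$$

Averaging over $\nu$ and using the Cauchy–Schwarz inequality gives

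$$\|M^{1/2}(M(x)^{-1}-M^{-1})M^{1/2}\|_2\le\eta .$$

Inverting once more gives the bound $\eta/(1-\eta)=2\varepsilon/(1-4\varepsilon)\le3\varepsilon$. ∎

**Lemma 5.2.** *Let $A,M$ be symmetric positive definite with $A\le\frac32M$, and put $E_j=A+M/j$. Then $\Phi_j=\Phi_j(M,A)$ is symmetric and*

$$\tfrac34E_j^{-1}\le\Phi_j\le3E_j^{-1},\qquad \Phi_j\le\tfrac32A^{-1}. \tag{5.1}$$

*If $\|M^{-1/2}(\tilde M-M)M^{-1/2}\|_2\le\eta$ and $\|A^{-1/2}(\tilde A-A)A^{-1/2}\|_2\le\eta$ with $\eta\le1/26$, then*

$$\|E_j^{1/2}(\Phi_j(\tilde M,\tilde A)-\Phi_j)E_j^{1/2}\|_2\le C\eta, \tag{5.2}$$

*where $C$ is an absolute constant.*

*Proof.* Diagonalize $A$ and $M$ simultaneously. Then (5.1) compares $1-(1-\lambda)^j$ with $j\lambda/(1+j\lambda)$ for $0<\lambda\le\frac32$. For $\lambda\le1$, the first quantity lies between the second and $\min\{1,j\lambda\}$. For $\lambda\ge1$, they lie in $[\frac34,\frac32]$ and $[\frac12,1]$ respectively. This proves (5.1).

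Let $\Omega$ be the convex hull of the disc $|z|\le\frac34$ and the point $1$. On $\Omega$ we have $|z|\le1-|\zeta|/7$. For $0<\lambda\le\frac32$, the set $\Omega$ contains the disc with center $1-\lambda$ and radius $\lambda/6$. Outside the interior of $\Omega$ we therefore have $|\zeta+\lambda|\ge\lambda/6$, and hence

$$|\zeta|+\lambda\le13|\zeta+\lambda| .$$

Let $\Gamma$ be the boundary of $\Omega\cup\{|\zeta|\le1/(4j)\}$. For $z$ on or outside $\Gamma$, put

$$S=\zeta M+A,\qquad \tilde S=\zeta\tilde M+\tilde A,\qquad E=|\zeta|M+A .$$

Then $\|E^{1/2}S^{-1}E^{1/2}\|_2\le13$. The Cauchy–Schwarz inequality gives $\|E^{-1/2}(\tilde S-S)E^{-1/2}\|_2\le\eta$. By the Neumann series $\tilde S$ is invertible, and since $E\ge E_j/4$,

$$\|E_j^{1/2}(\tilde S^{-1}-S^{-1})E_j^{1/2}\|_2\le C\eta . \tag{5.3}$$

In particular, the spectrum of $\tilde H=I-\tilde M^{-1}\tilde A$ lies inside $\Gamma$. As $(z-\tilde H)^{-1}\tilde M^{-1}=\tilde S^{-1}$,

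$$\Phi_j(\tilde M,\tilde A)=\frac1{2\pi i}\int_\Gamma\frac{z^j-1}{z-1}\,\tilde S^{-1}dz=\frac1{2\pi i}\int_\Gamma\frac{z^j}{z-1}\,\tilde S^{-1}dz .$$

The omitted term vanishes because it is holomorphic outside $\Gamma$ and is $O(|z|^{-2})$ at infinity. The same formula holds for $\Phi_j$, with $S$ in place of $\tilde S$.

Finally, $|z|^j\le e^{1/4}$ on the small circular arc of $\Gamma$, and $|z|^j\le e^{-j|\zeta|/7}$ on the rest. Thus $\int_\Gamma|z|^j|\zeta|^{-1}|dz|$ is bounded independently of $j$, and (5.3) gives (5.2). ∎

**Theorem 5.1.** *For every $\kappa\ge1$ there are $\varepsilon_\kappa,c>0$ and $C\ge1$, depending only on $\kappa$, with the following property. Let $A$ be symmetric positive definite and block tridiagonal, and let (2.2) hold in the energy norm with $\varepsilon=\varepsilon_\kappa$. Let the inner counts satisfy $J\le j_n\le\kappa J$ for some $J\ge1$. Then the Newton-AM method with the above splittings is well defined for all $x_0\in B(x^*,r/C)$, and*

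$$\|x_n-x^*\|\le C\exp\big(-cn\min\{1,J\lambda_0\}\big)\|x_0-x^*\|,$$

*where $\lambda_0$ is the smallest eigenvalue of $M^{-1}A$.*

*Proof.* Put $B_n=\Phi_{j_n}(M,A)^{-1}$. By Lemma 5.1 and (5.1), for all $n$ and $n'$,

$$B_n\le\tfrac43E_{j_n}\le\tfrac43\kappa E_{j_{n'}}\le4\kappa B_{n'},\qquad \tfrac38\min\{1,J\lambda_0\}\,B_n\le A\le\tfrac32B_n .$$

Let $\varepsilon_0$ be given by Corollary 4.3 for the parameters $4\kappa$ and $\frac32$.

Suppose that $x_n\in B(x^*,r)$ and $\varepsilon_\kappa\le1/78$. By Lemma 5.1, we may apply (5.2) with $\tilde M=M(x_n)$, $\tilde A=f'(x_n)$ and $\eta=3\varepsilon_\kappa$. Since $B_n\le\frac43E_{j_n}$, this gives

$$\|\Delta_n+B_n^{-1}f(x_n)\|_{B_n}\le C'\varepsilon_\kappa\|B_n^{-1}f(x_n)\|_{B_n}$$

with an absolute constant $C'$. Choose $\varepsilon_\kappa\le\min\{1/78,\varepsilon_0,\varepsilon_0/C'\}$ and apply Corollary 4.3. ∎

**Corollary 5.1.** *There is an absolute constant $c>0$ with the following property. Let $f(x^*)=0$, let $f'(x^*)$ be symmetric positive definite and block tridiagonal, and let (2.4) hold in its energy norm on $B(x^*,1/L)$ with constant $L$. Then, for any fixed number of inner sweeps, the Newton-AM method with the above splittings converges for all $x_0\in B(x^*,c/L)$.*

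*Proof.* Apply Theorem 5.1 with $A=f'(x^*)$, $\kappa=1$ and $r=\varepsilon_1/L$. ∎

For these problems $1-\upsilon_2\le\lambda_0$, so the radius in [3, Corollary 5.1] is at most $2\lambda_0^2/(\upsilon_1L)$. The radius above has the same order as that of Newton's method, whatever the dimension, the condition number and the fixed number of sweeps. The averaging enters through the bound $A\le\frac32M$. For a single splitting, Lemma 5.1 gives only $A\le2M_\nu$, which leaves no margin in (3.1). Theorem 5.1 makes no assertion about inner counts of unbounded ratio.
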